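# The Optimal Bayesian Risk-Averse Policy Has Regret Exponent 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the regret of an agent that optimizes a nested Bayesian risk objective exactly while it learns. The model is the Bayesian risk Markov decision process (BRMDP) with Conditional Value at Risk (CVaR), Dirichlet priors, and the posterior carried in the state. For every risk level $\alpha<1$ and every episodic tabular environment in the interior of the prior's support, the optimal policy has expected regret at most $T^{2/3+o(1)}$ over $T$ episodes. It needs no exploration bonus, no randomization and no relaxation of the risk level. The exponent is attained for every $\alpha>0$: in a model with two unknown coins, the optimal policy spends order $T^{2/3}$ episodes on a dominated action in order to postpone information. We also find the exact trade-off, over all policies, between conventional regret and the risk objective in this model. The main tool is a bound on the influence of a single observation on the long-horizon risk value.

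## 1 Introduction

In online reinforcement learning (RL), an agent must act on a model estimated from few data. The Bayesian risk approach (Zhou and Xie, 2015; Wu et al., 2018) guards against estimation error by applying a risk measure over the posterior. Nesting this operation over time gives the BRMDP (Lin et al., 2022).

Wang and Zhou (2025) ask whether such an agent can collect its own data with small regret. They show that, with the posterior held fixed, the BRMDP lowers the true value by a premium of order $n^{-1/2}$ after $n$ observations. This premium steers the agent away from poorly known actions, and their regret bound for RL relies on a bonus that overrides it. Song et al. (2026) dispense with the bonus, but raise the quantile level during learning. In both guarantees, exploration comes from suspending risk aversion.

We study the agent that never suspends it. This agent maximizes the nested CVaR of its total reward at a fixed level $\alpha$, knowing that its posterior will be updated. It is not clear that it learns at all, because the pessimism is compounded at every step of every episode. Our contributions are the following.

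1. **The optimal policy explores by itself.** Its regret is at most $T^{2/3+o(1)}$ for every $\alpha<1$ (Theorem 2). The bound extends to approximately optimal policies. It rests on a sensitivity bound for BRMDP (Theorem 1).

2. **The exponent is exactly $2/3$ at every positive risk level.** The lower bound holds in a model whose best policy is known in advance, so that a risk-neutral agent has zero regret (Theorem 3). The risk-averse agent loses reward because it pays to control the order in which it learns.

3. **No algorithm avoids this price.** In an instance of the same model, reducing the Bayes regret to $N\ll T^{2/3}$ costs order $T/\sqrt N$ in the risk objective (Theorem 4). We also show that regret can be linear on the boundary of the prior's support (Proposition 5).

### Related Work

The objective is that of Lin et al. (2022), who derive its dynamic programming equation. Ma et al. (2024) generalize it and prove convergence of values and policies as the posterior concentrates. In those papers the disturbances are observed whatever the agent does, so exploration does not arise. Rigter et al. (2021) study a static CVaR objective in Bayes-adaptive models. For risk-neutral agents, Lattimore (2016) bounds the frequentist regret of the Bayes-optimal policy in two-armed Gaussian bandits. To our knowledge, no regret rate was known for the optimal BRMDP policy at any $\alpha>0$.

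It is known that ambiguity-averse agents may reject information or care about its timing (Grünwald and Halpern, 2004; Strzalecki, 2013; Epstein and Ji, 2022). Our lower bound quantifies an effect of this kind. The upper bound borrows the split into known and unknown pairs from Kearns and Singh (2002), the comparison of neighboring states from path coupling (Bubley and Dyer, 1997), and the restart argument behind Khas'minskii's lemma.

## 2 Bayesian Risk-Averse Formulation

Consider an MDP with disjoint finite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$ and finite action sets. A *pair* $x=(s,a)$ with $s\in\mathcal S_h$, $h\le H$, has a known reward $r(x)\in[0,1]$. Its true transition law $P^c_x$ is supported in a given set $\mathcal S(x)\subseteq\mathcal S_{h+1}$. An *edge* is $e=(x,s')$ with $s'\in\mathcal S(x)$. The law is unknown for a set $\mathcal U$ of pairs, each with at least two successors, and known for the others. The agent plays $T$ episodes.

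**Assumption 1.**

1. The pairs in $\mathcal U$ have independent Dirichlet priors with positive integer parameters.
2. $P^c_x(s')>0$ for every edge $(x,s')$.

The first part covers the uniform prior, with or without historical data. The second says that the true kernel is interior to the support of the prior.

The posterior is a vector of counts $\psi=(\psi_e)$ on the edges of unknown pairs. We write $\psi_x$ for the counts of pair $x$, and $\psi^t$ for the counts at the start of episode $t$. For a count vector $b$, let $|b|$ be its total and $\bar b=b/|b|$. Unit vectors are denoted $\mathbf 1_j$.

Let $\alpha\in[0,1)$ and $\kappa=1/(1-\alpha)$. The quantity $\operatorname{CVaR}_\alpha$ is the mean of the lowest $1-\alpha$ fraction of a distribution. For $p\sim\operatorname{Dir}(b)$, its standard dual form is

$$\operatorname{CVaR}^{b}_\alpha(p^\top v)=\min_{q\in\mathcal Q(b)}q^\top v,\qquad \mathcal Q(b)=\{\mathbb E[\xi p]:0\le\xi\le\kappa,\ \mathbb E\xi=1\}.\tag{1}$$

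Here $\xi$ may be defined on any probability space carrying $p$.

With $\tau$ episodes remaining and $x=(s,a)$, the Bayesian risk Bellman equation is

$$U_\tau(s,\psi)=\max_a\Big\{r(x)+\operatorname{CVaR}^{\psi_x}_\alpha\Big(\sum_{s'}p(s')\,U_\tau(s',\psi+\mathbf 1_{(x,s')})\Big)\Big\}.\tag{2}$$

At a known pair, $p=P^c_x$ and $\psi$ is unchanged. The boundary conditions are $U_0=0$ and $U_\tau(s,\psi)=U_{\tau-1}(s_1,\psi)$ for $s\in\mathcal S_{H+1}$. We write $U_\tau(\psi)=U_\tau(s_1,\psi)$. An *optimal policy* always takes a maximizing action in (2). Unlike the equation used by Wang and Zhou (2025), this one updates the posterior on its right side.

By (1), equation (2) describes a game (Iyengar, 2005). After each history ending at an unknown pair $x$, an *adversary* selects the transition law from $\mathcal Q(\psi_x)$. The nested risk value $J$ of a policy is its smallest expected total reward over all adversaries, and $U_T(\psi^1)=\max J$.

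A *plan* $\pi$ is a deterministic, history-dependent rule for one episode. For a path $\omega$, let $R(\omega)$ be its reward and $\mathbf 1_\omega$ the indicator of its unknown edges. No pair is visited twice in an episode, so

$$U_\tau(\psi)=\max_\pi\min_Q\ \mathbb E^{\pi,Q}\big[R(\omega)+U_{\tau-1}(\psi+\mathbf 1_\omega)\big],\tag{3}$$

where $Q$ ranges over one-episode adversaries. A deterministic policy is *$\varepsilon$-optimal* if, at the start of every episode $t$ and after every history, its continuation has risk value at least $U_{T-t+1}(\psi^t)-\varepsilon$. Optimal policies have $\varepsilon=0$.

Let $V^\pi$ be the true expected reward of a plan and $V^*=\max_\pi V^\pi$. If $\pi_t$ is the plan used in episode $t$, the conventional regret is

$$\operatorname{Regret}(T)=\sum_{t=1}^T(V^*-V^{\pi_t}).$$

Its law is taken under $P^c$. The *Bayes regret* is its expectation averaged over the prior.

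Throughout, $\ell=\ln T$ and $T\ge3$. Positive constants $C,c$ may change from line to line. They may depend on the MDP, the prior, $\alpha$ and other fixed parameters, but never on $T$, $\varepsilon$ or the current counts.

## 3 Sensitivity of BRMDP

We first describe how much the adversary can do at one pair.

**Lemma 1.** Let $b$ be a vector of positive integers, $n=|b|$, $q\in\mathcal Q(b)$ and $w_j=q_j/\bar b_j$.

1. We have $\frac1{2\kappa}\le w_j\le\kappa$ and $|w_j-1|\le\sqrt{\kappa/b_j}$. In particular, $\|q-\bar b\|_\infty\le\sqrt{\kappa/n}$.
2. If $j\ne k$ and $b_k\ge2$, then $q+\frac{q_k}{b_k}(\mathbf 1_j-\mathbf 1_k)\in\mathcal Q(b+\mathbf 1_j-\mathbf 1_k)$.
3. If $b\pm\mathbf 1_j$ is positive, then $q\pm\sum_{k\ne j}\eta_k(\mathbf 1_j-\mathbf 1_k)\in\mathcal Q(b\pm\mathbf 1_j)$ for some $0\le\eta_k\le2\kappa b_k/n^2$.

**Lemma 2.** Let the counts of a pair start at $b$ and evolve under any policy and adversary. Then $\mathbb E\sup_{b'}\|\bar b'-\bar b\|_\infty\le C/\sqrt{|b|}$, where $b'$ runs over its later count vectors.

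Thus the $n^{-1/2}$ premium, once fed back into the posterior, has a cumulative effect of the same order.

For $K\subseteq\mathcal U$, let $U^K$ be the value function of the *frozen problem*, in which the pairs in $K$ are declared known and have their true laws. The remaining unknown pairs and their edges are *live*. The function $U^K$ depends only on live counts, and $U^\emptyset=U$.

Let $M=T+\max_x|\psi^1_x|$. Call $(\tau,\psi)$ *feasible* if $\tau\le T$ and $|\psi_x|+\tau\le M$ for all $x$. Every $(T-t+1,\psi^t)$ is feasible.

**Theorem 1 (Influence of one observation).** There is $L=CT\ell^{2H}\ge T$ such that, for every $K$, every live edge $e$, and all positive counts $\psi$ with $(\tau,\psi+\mathbf 1_e)$ feasible,

$$\big|U^K_\tau(\psi+\mathbf 1_e)-U^K_\tau(\psi)\big|\le L/\psi_e.$$

Theorem 1 says that one observation changes the value per episode by at most $1/\psi_e$, up to logarithms. The difficulty is that an extra observation changes the law of all later ones. Bounding this feedback by its worst-case factor would lose a power of $T$.

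**Proof Outline.** We use backward induction on the layer, and first bound the effect of relabeling one observation. By Lemma 1.2, the discrepancy reproduces like a ball in a Pólya urn. Its growth is cancelled by the growth of the counts, up to errors that are summable by Lemma 1.1. Adding or removing an observation then reduces to relabelings by Lemma 1.3. The full proof is in Appendix A.2. ∎

## 4 Regret Analysis

### 4.1 Upper Bound

**Theorem 2 (Conventional regret).** Suppose Assumption 1 holds. For every $\alpha\in[0,1)$ and $\lambda\in(0,1)$, there is $C$ such that every $\varepsilon$-optimal policy satisfies

$$\mathbb E\big[\operatorname{Regret}(T)^\lambda\big]^{1/\lambda}\le C\,(T^{2/3}+\varepsilon)(\ln T)^C.$$

In particular, an optimal policy has regret at most $C\delta^{-1/\lambda}T^{2/3}(\ln T)^C$ with probability at least $1-\delta$, and

$$\mathbb E[\operatorname{Regret}(T)]\le T^{2/3+o(1)}.$$

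The risk level affects the constants but not the exponent of $T$.

**Proof Outline.** Freeze each pair once its count reaches $N=\lceil T^{2/3}\rceil$. Only $O(N)$ episodes use a plan that can reach a live pair. By Theorem 1, the policy is optimal for the frozen problem up to about $T/\sqrt N+\varepsilon$.

In the frozen problem, a long run of suboptimal episodes that avoid live pairs is wasteful. The agent could use that time to test a better plan under a stop-loss rule, and the adversary cannot make the test fail with certainty. Such runs therefore occupy about $T/\sqrt N+\varepsilon$ episodes at most. A change of measure transfers this count from the adversary's law to the true law. The full proof is in Appendix A.3. ∎

### 4.2 Lower Bound

The *two-coin model* has a known parameter $\beta\in(0,1)$ and two coins with unknown heads probabilities $\theta_1,\theta_2$. Each episode begins with a toss of coin 1. On tails, the agent receives $\beta$. On heads, it chooses between two actions:

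- **go:** toss coin 2, and receive $1$ on heads and $0$ on tails;
- **quit:** receive $0$.

This is an MDP with $H=3$. Quitting is worse than going for every $\theta_2>0$, and it also reveals less. The expected regret equals $\theta_2$ times the expected number of quits.

**Theorem 3 (Lower bound).** Fix any $\alpha,\beta,\theta_1,\theta_2\in(0,1)$ and any priors as in Assumption 1. For all large $T$, every optimal policy quits at least $cT^{2/3}$ times with probability at least $c$. Hence its expected regret is $\Omega(T^{2/3})$.

The plan "go" has value $\beta+\theta_1(\theta_2-\beta)$, so the harmful direction for $\theta_1$ depends on the sign of $\theta_2-\beta$. After $n$ tosses of coin 1, the adversary can still shift its posterior mean by order $n^{-1/2}$. A toss of coin 2 can tell the adversary which way to shift it, at a cost of order $T/\sqrt n$ in the objective. Waiting costs order $n$. The two costs balance at $n=T^{2/3}$.

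**Proof Outline.** We identify $U_\tau(\psi)$ up to $O(\tau^{2/3})$. We then show that the posterior of coin 2 reaches, with positive probability, a state in which one toss decides the harmful direction. The full proof is in Appendix A.4. ∎

### 4.3 Trade-off Between Regret and Bayesian Risk

The next result applies to all policies, including randomized ones.

**Theorem 4 (Trade-off).** For every $\alpha\in(0,1)$, there is $\beta$ for which the following holds in the two-coin model with uniform priors.

1. Every policy with Bayes regret at most $N$, where $N\ge1$, satisfies
$$U_T(\psi^1)-J\ge cT/\sqrt N-CT^{2/3}.$$
2. For every integer $1\le N\le T^{2/3}$, some policy has regret at most $N$ for all $(\theta_1,\theta_2)$ and satisfies $U_T(\psi^1)-J\le CT/\sqrt N$.

No policy makes both losses $o(T^{2/3})$. An algorithm with $\tilde O(\sqrt T)$ Bayes regret, such as posterior sampling (Osband et al., 2013), loses $\tilde\Omega(T^{3/4})$ in the nested objective. This loss differs from the BR-Regret of Wang and Zhou (2025), which evaluates each episode with the posterior held fixed.

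### 4.4 Role of the Assumptions

**Proposition 5 (Boundary environments).** For every $\alpha\in(0,1)$, there is an MDP with uniform priors, in which one edge has true probability zero, such that every optimal policy has regret $\Omega(T)$. The expected regret remains $\Omega(T)$ if that probability is $1/T$.

Assumption 1.2 therefore cannot be dropped, and the constant in Theorem 2 must depend on the environment.

**Remark.** The results also hold for any mixture of CVaRs with levels in $[0,\alpha]$ and mean level $a>0$. Such a measure has the representation (1), with $\xi$ restricted to variables dominated in convex order by its spectrum. The proofs use only three properties: admissibility depends on the law of $\xi$ alone; admissible $\xi$ have mean one and lie in $[0,\kappa]$; and $1+a(\mathbf 1_E-\mathbb P(E))$ is admissible for every event $E$.

## 5 Conclusion

An agent that optimizes nested Bayesian risk and anticipates its own learning explores at every risk level. Its regret exponent, in the worst interior environment, is $2/3$ for every positive level. The exponent comes from the $n^{-1/2}$ risk premium, which makes the order of observations worth paying for.

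The results concern episodic tabular models. Solving (2) involves a number of states that is polynomial in $T$ but exponential in the number of unknown edges. Models in which several pairs share a parameter are not covered.

## Appendix A. Technical Proofs

We assume that $T$ is large, since bounded $T$ is absorbed in the constants.

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For part 1, $w_j\le\kappa$ is immediate. Since $\mathbb E\xi^2\le\kappa$ and $\operatorname{Var}p_j\le b_j/n^2$,

$$|q_j-\bar b_j|=|\operatorname{Cov}(\xi,p_j)|\le\sqrt{\kappa b_j}/n.$$

Represent $p_j$ as a sum of $b_j$ coordinates of a $\operatorname{Dir}(1,\dots,1)$ vector of length $n$. Each coordinate $Z$ has $\mathbb P(Z\le z)\le nz$, so

$$\mathbb E[\xi Z]=\int_0^\infty\mathbb E[\xi\mathbf 1\{Z>z\}]\,dz\ge\int_0^\infty(1-\kappa nz)^+dz=\frac1{2\kappa n}.$$

Summing over the $b_j$ coordinates gives $w_j\ge1/(2\kappa)$.

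For part 2, take $B\sim\operatorname{Beta}(1,b_k-1)$ independent of $(p,\xi)$. Then $p'=p+Bp_k(\mathbf 1_j-\mathbf 1_k)$ has law $\operatorname{Dir}(b+\mathbf 1_j-\mathbf 1_k)$, and $\mathbb E[\xi p']$ is the stated vector.

For part 3, let $m$ be the smaller of the two totals. Couple the two Dirichlet vectors by $p^+=(1-B)p^-+B\mathbf 1_j$, with $B\sim\operatorname{Beta}(1,m)$ independent of $p^-$. Using the same $\xi$ for both gives the claim, with

$$\eta_k=\mathbb E[\xi Bp^-_k]\le\frac{\kappa b_k}{m(m+1)}\le\frac{2\kappa b_k}{n^2}.\qquad\blacksquare$$

**Proof of Lemma 2.** At counts $b'$ with total $m$, an outcome $j\sim q$ changes the posterior mean by

$$\frac{\mathbf 1_j-q}{m+1}+\frac{q-\bar b'}{m+1}.$$

The first terms are martingale differences with total variance at most $1/|b|$ in each coordinate, so Doob's inequality applies. By Lemma 1.1, the norms of the second terms sum to at most $\sum_{m\ge|b|}\sqrt\kappa\,m^{-3/2}\le C/\sqrt{|b|}$. ∎

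### A.2 Proof of Theorem 1

Let $A=2\kappa^{3/2}$, and define

$$\varphi(u)=\prod_{i\ge u}(1+Ai^{-3/2})\in[1,C],\qquad f(u,v)=\Big(\frac1u+\frac1v\Big)\varphi(u)\varphi(v).$$

**Lemma 3.** Let $q\in\mathcal Q(b)$, $j\ne k$, $u=b_k\ge2$ and $v=b_j$. Then

$$q_k[f(u+1,v)-f(u,v)]+q_j[f(u,v+1)-f(u,v)]+\frac{q_k}{u}f(u,v+1)\le0.$$

**Proof.** Multiply by $|b|$, so that $q_k$ and $q_j$ become $w_ku$ and $w_jv$. Put $y_u=\varphi(u+1)/\varphi(u)=(1+Au^{-3/2})^{-1}$. We treat the two summands of $f$ separately, dividing each by its value at $(u,v)$.

The summand $\varphi(u)\varphi(v)/u$ contributes at most

$$w_k\Big[\frac{u^2y_u}{u+1}-u+1\Big]=\frac{w_k}{u+1}\big[1-u^2(1-y_u)\big].$$

This is nonpositive because $A(u^{1/2}-u^{-3/2})\ge1$.

With $z=vy_v/(v+1)\le1$, the summand $\varphi(u)\varphi(v)/v$ contributes

$$w_k[z-u(1-y_u)]-w_jv(1-z)\le z\Big\{w_k[1-u(1-y_u)]-w_jv(1/z-1)\Big\}.$$

We have $1-u(1-y_u)\le(1+A/\sqrt u)^{-1}$ and $v(1/z-1)\ge1+A/\sqrt v$. Lemma 1.1 gives $w_k\le1+A/\sqrt u$ and

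$$w_j(1+A/\sqrt v)\ge1-\sqrt{\kappa/v}+\frac{A}{2\kappa\sqrt v}=1.$$

Hence the expression in braces is nonpositive. ∎

**Proof of Theorem 1.** We drop the superscript $K$. Fix a live pair $x$. Suppose the bound holds with a constant $L'\ge T$ for the set $\mathcal E'$ of live edges in later layers. In the last layer this is vacuous, and we take $L'=T$. It suffices to prove the bound at $x$ with constant $C\ell^2L'$.

Define

$$g(\omega)=H+L'\sum_{e\in\omega\cap\mathcal E'}\frac1{\psi_e},\qquad \Gamma_\tau(\psi)=H\tau+L'\sum_{e\in\mathcal E'}\sum_{i=\psi_e}^M\frac1i.$$

Then $\Gamma_{\tau-1}(\psi+\mathbf 1_\omega)=\Gamma_\tau(\psi)-g(\omega)$ and $0\le\Gamma\le G:=CL'\ell$. The potential $\Gamma$ does not depend on the counts at $x$.

*The coupling.* Let $(\tau,\psi)$ and $(\tau,\psi')$ be feasible. Suppose they differ only at $x$, where their counts $b,b'$ are related as in Lemma 1.2 or 1.3. Let $\pi$ be optimal at $(\tau,\psi')$, and let $Q$ minimize against $\pi$ at $(\tau,\psi)$. Obtain $Q'$ by replacing each choice $q$ at $x$ with the vector supplied by Lemma 1. By (3),

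$$U_\tau(\psi')-U_\tau(\psi)\le\mathbb E\big[R(\omega')-R(\omega)+U_{\tau-1}(\psi'+\mathbf 1_{\omega'})-U_{\tau-1}(\psi+\mathbf 1_\omega)\big],\tag{4}$$

where $\omega$ and $\omega'$ follow $(\pi,Q)$ and $(\pi,Q')$.

Couple the paths so that they coincide unless a *switch* occurs at $x$. A switch means that they take different successors, with the probability that Lemma 1 moves between those successors. After a switch, each path follows its own conditional law.

After a switch, remove the later edges of $\omega'$ and insert those of $\omega$, one at a time. Together with the reward difference, this costs at most $g(\omega)+g(\omega')$ in (4). The vectors left to compare agree with $\psi+\mathbf 1_\omega$ off $x$, so they have potential $\Gamma_\tau(\psi)-g(\omega)$.

Given the history up to $x$, let $g_i$ be the conditional mean of $g$ when the successor is $i$. It is the same under $Q$ and $Q'$.

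*Step 1: relabeling.* Let $b'=b+\mathbf 1_j-\mathbf 1_k$, with $u=b_k\ge2$ and $v=b_j$. We show by induction on $\tau$ that

$$U_\tau(\psi')-U_\tau(\psi)\le4\kappa^2f(u,v)\,\Gamma_\tau(\psi).\tag{5}$$

The case $\tau=0$ is trivial. Without a switch, the new vectors still differ by one relabeling. Given a visit to $x$, a switch has probability $q_k/u$. It leaves two relabelings, $b+\mathbf 1_k\to b+\mathbf 1_j\to b'+\mathbf 1_j$, with factors $f(u+1,v)$ and $f(u,v+1)$.

Let $\Phi$ be the sum of the factors incurred. Lemma 3 gives $\mathbb E\Phi\le f(u,v)$. Also $\Phi\ge\frac12(1/u+1/v)$ always.

Lemma 1.1 gives $q_k/u\le2\kappa^2q_j/v$. The conditional cost of later edges and rewards is therefore at most

$$\frac{q_k}u(g_k+g_j)\le2\kappa^2\Big(\frac1u+\frac1v\Big)\sum_iq_ig_i.$$

Thus the right side of (4) is at most

$$4\kappa^2\,\mathbb E\big[\Phi\,(\Gamma_\tau(\psi)-g)\big]+2\kappa^2\Big(\frac1u+\frac1v\Big)\mathbb Eg\le4\kappa^2f(u,v)\Gamma_\tau(\psi).$$

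*Step 2: adding or removing.* Let $b'=b\pm\mathbf 1_j$. Put $g'=g+G/b_i$ if $\omega$ leaves $x$ by successor $i$, and $g'=g$ if $\omega$ avoids $x$. Put

$$\Gamma'=\Gamma+G\sum_i\sum_{m=b_i}^M\frac1m\le CG\ell.$$

This potential decreases by $g'$ in each episode. We show by induction on $\tau$ that

$$U_\tau(\psi')-U_\tau(\psi)\le C_1\Gamma'_\tau(\psi)/b_j.\tag{6}$$

Counts only increase, so comparing $\psi'+\mathbf 1_\omega$ with $\psi+\mathbf 1_\omega$ costs at most $C_1(\Gamma'_\tau(\psi)-g')/b_j$. A switch between $j$ and $k$ has conditional probability $\eta_k$. It adds $g(\omega)+g(\omega')$ and one relabeling, which costs at most $CG(1/b_j+1/b_k)$ by (5).

By Lemma 1, $\eta_k\le4\kappa^2q_k/b_j$ and $\sum_k\eta_k\le4\kappa^2q_j/b_j$. With $g_i'=g_i+G/b_i$, the conditional cost of switches is at most

$$C\sum_{k\ne j}\eta_k(g'_j+g'_k)\le\frac{C_2}{b_j}\sum_iq_ig'_i,$$

where $C_2$ does not depend on $C_1$. Taking $C_1=C_2$ proves (6). The two signs in (6) give the two-sided bound at $x$, with constant $CG\ell\le C\ell^2L'$. ∎

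### A.3 Proof of Theorem 2

Fix an $\varepsilon$-optimal policy. Its gap in the frozen problem at episode $t$ is

$$D^K_t=U^K_{T-t+1}(\psi^t)-\min_Q\mathbb E^{\pi_t,Q}\big[R(\omega)+U^K_{T-t}(\psi^t+\mathbf 1_\omega)\big]\ge0,$$

where $Q$ ranges over adversaries of the frozen problem. The gap is known at the start of episode $t$.

Let $\mathbb Q_K$ be the adversary of the original problem that uses this minimizer at live pairs and the posterior mean at pairs in $K$. Define

$$d_K(\psi)=\max_{x\in K}\big(\|\bar\psi_x-P^c_x\|_\infty+|\psi_x|^{-1/2}\big),\qquad d_\emptyset=0.$$

**Lemma 4.** Given any history up to the start of episode $t$,

$$\mathbb E^{\mathbb Q_K}\sum_{i\ge t}\min\{D^K_i,H\}\le\varepsilon+CL\ell\,d_K(\psi^t).$$

**Proof.** First consider any deterministic policy and any adversary. Let $Q_i$ be the adversary's rule in episode $i$. Let $Q_i^K$ be the same rule with its choices on $K$ replaced by $P^c$.

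By Lemma 1.1 and Assumption 1.2, there is a constant $d_0>0$ such that, whenever $d_K(\psi^i)\le d_0$, the path probabilities satisfy

$$|Q_i^K(\omega)-Q_i(\omega)|\le Cd_K(\psi^i)\,Q_i(\omega).$$

By Theorem 1, the variable $X_i=R(\omega)+U^K_{T-i}(\psi^i+\mathbf 1_\omega)$ differs from the constant $U^K_{T-i}(\psi^i)$ by at most

$$h_i=H+L\sum_{\text{live }e\in\omega}1/\psi^i_e.$$

Hence $|\mathbb E^{Q_i}X_i-\mathbb E^{Q_i^K}X_i|\le Cd_K(\psi^i)\,\mathbb E^{Q_i}h_i$ in such an episode. Along every trajectory, $\sum_ih_i\le CL\ell$.

Let $\nu$ be the first $i\ge t$ with $d_K(\psi^i)>d_0$, or $T+1$ if there is none. Lemma 2 gives $\mathbb E\sup_{i\ge t}d_K(\psi^i)\le Cd_K(\psi^t)$, and hence $\mathbb P(\nu\le T)\le Cd_K(\psi^t)$. Telescope up to $\nu$, and bound the remaining rewards and values by $HT$. This gives

$$\mathbb E\sum_{i\ge t}R_i=U^K_{T-t+1}(\psi^t)-\mathbb E\sum_{t\le i<\nu}\Big\{U^K_{T-i+1}(\psi^i)-\mathbb E^{Q_i^K}X_i\Big\}+O\big(L\ell\,d_K(\psi^t)\big),\tag{7}$$

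where $R_i$ is the reward of episode $i$.

For the optimal policy of the frozen problem, the terms in braces are nonpositive against every adversary. Therefore

$$U_{T-t+1}(\psi^t)\ge U^K_{T-t+1}(\psi^t)-CL\ell\,d_K(\psi^t).$$

For the given policy against $\mathbb Q_K$, those terms equal $D_i^K$, and the left side of (7) is at least $U_{T-t+1}(\psi^t)-\varepsilon$. This bounds the sum before $\nu$. The rest contributes at most $HT\,\mathbb P(\nu\le T)$. ∎

Under the true law $\mathbb P^c$, give each unknown pair an independent i.i.d. stream of successors, read in order as the pair is visited. Let $b_x(n)$ be its count vector at total $n$. Let $\mathcal G_x$ be the event that

$$\|\bar b_x(n)-P_x^c\|_\infty\le C\sqrt{\ell/n}\qquad\text{for all }|\psi^1_x|\le n\le M.$$

By Hoeffding's inequality, $\mathcal G=\bigcap_x\mathcal G_x$ has probability at least $1-C/T$.

Set $N=\lceil T^{2/3}\rceil$ and $K_t=\{x\in\mathcal U:|\psi^t_x|\ge N\}$. On $\mathcal G$, we have $d_{K_t}(\psi^t)\le d_1:=C\sqrt{\ell/N}$.

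**Lemma 5.** With $\mathbb P^c$-probability at least $1-C/T$,

$$\sum_t\min\{D_t^{K_t},H\}\le C\ell^2(\varepsilon+L\ell d_1).$$

**Proof.** Fix $K$, and let $Z=\sum_t\min\{D_t^K,H\}\mathbf 1\{d_K(\psi^t)\le d_1\}$. Under $\mathbb Q_K$, every tail of this sum has conditional mean at most $B=\varepsilon+CL\ell d_1\ge H$. This follows by applying Lemma 4 at the first episode of the tail whose indicator is one.

A tail thus exceeds $2B$ with conditional probability at most $1/2$, and the overshoot is at most $H$. Restarting after each exceedance gives $\mathbb Q_K(Z>3Bk)\le2^{-k}$.

The likelihood ratio $\Lambda=d\mathbb P^c/d\mathbb Q_K$ is a product of factors $P^c_x(s')/q(s')$. Under $\mathbb P^c$, each has conditional mean $1+\chi^2$, where

$$\chi^2=\sum_{s'}\frac{(P_x^c(s')-q(s'))^2}{q(s')}.$$

Hence $\Lambda\exp(-\sum\chi^2)$ has $\mathbb P^c$-mean at most one.

At total $n$, Lemma 1.1 always gives $\chi^2\le2\kappa n$. On $\mathcal G$, it also gives $\chi^2\le C\ell/n$ once $n\ge C\ell$. So $\sum\chi^2\le C\ell^2$ on $\mathcal G$. Splitting according to whether $\Lambda>Te^{C\ell^2}$, we get

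$$\mathbb P^c(\mathcal G,\ Z>3Bk)\le1/T+Te^{C\ell^2}2^{-k}.$$

Take $k$ to be a large multiple of $\ell^2$, and sum over all $K\subseteq\mathcal U$. ∎

We next bound the value of additional time. There are finitely many plans, so there is $\Delta>0$ such that every suboptimal plan has $V^\pi\le V^*-\Delta$. Choose a small constant $\eta>0$, and then $n_0=\lceil C\ell\rceil$ with $C$ large.

Call a count vector $b$ of pair $x$ *accurate* if $|b|<n_0$ or $\|\bar b-P^c_x\|_\infty\le\eta$. Define

$$F_x(b)=\mathbf 1\{b\text{ accurate}\}\min_{q\in\mathcal Q(b)}\sum_jq_jF_x(b+\mathbf 1_j),\tag{8}$$

with $F_x(b)=\mathbf 1\{b\text{ accurate}\}$ when $|b|=M$. Let $F(\psi)=\prod_{x\in\mathcal U}F_x(\psi_x)$.

A plan is *$K$-closed* if it cannot reach a live pair. When such plans exist, let $v_K$ be the largest of their true values.

**Lemma 6.** Suppose a $K$-closed plan exists and $(\tau+m,\psi)$ is feasible. Then $U^K_{\tau+m}(\psi)-U^K_\tau(\psi)\ge mv_K$. If $v_K<V^*$, then also

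$$U^K_{\tau+m}(\psi)-U^K_\tau(\psi)\ge mv_K+\tfrac14m\Delta F(\psi)-C\ell.$$

**Proof.** Follow the optimal $\tau$-episode policy of the frozen problem, and then append $m$ episodes. Against any adversary, the first part earns at least $U_\tau^K(\psi)$ in expectation. Appending the best closed plan proves the first claim. It also proves the second when $F(\psi)<1/T$.

Otherwise, play a true optimal plan in the appended episodes. Let $S_i$ be the reward of the first $i$ of them minus $iv_K$. If $S_i<-B$, where $B=C\ell$, change permanently to the best closed plan. Let $S$ be the value of $S_i$ at the change, or $S_m$ if there is none. The appended episodes earn $mv_K+\mathbb ES$ in expectation, and $S\ge-B-H$ always.

By (8), the product of $F_x$ over live pairs, stopped at the first inaccuracy, is a $[0,1]$-valued submartingale. It vanishes at an inaccuracy. Hence all live counts stay accurate to the end with probability at least $F(\psi)$.

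Let $V$ be the true optimal state-value function. In an episode played with the optimal plan, with transition laws $q_h$ at pairs $x_h$, the Bellman equation gives

$$R-V^*=\sum_h(q_h-P^c_{x_h})^\top V+\sum_h\big(V(s_{h+1})-q_h^\top V\big).$$

If the counts stay accurate, all but $Cn_0$ steps have $\|q_h-P^c_{x_h}\|_\infty\le2\eta$. For small $\eta$, the first sums then total at least $-i\Delta/4-C\ell$ over $i$ episodes.

The second sums form a martingale. By Azuma's inequality, outside an event of probability $1/(2T)$, they total at least $-C\sqrt{i\ell}\ge-i\Delta/4-C\ell$ for every $i$ up to the change.

Thus, for a large enough constant in $B$, with probability at least $F(\psi)/2$ no change occurs and $S\ge m\Delta/2-B$. It follows that $\mathbb ES\ge m\Delta F(\psi)/4-B-H$. ∎

**Lemma 7.** Let $Y_x=\min_nF_x(b_x(n))$. For every $\lambda\in(0,1)$, under the true law, $\mathbb E[Y_x^{-\lambda}\mathbf 1_{\mathcal G_x}]\le C\ell^C$.

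**Proof.** On $\mathcal G_x$, every $n\ge n_0$ has $\|\bar b_x(n)-P_x^c\|_\infty\le\eta/2$. Lemma 2 and Markov's inequality then give $F_x(b_x(n))\ge1/2$. For $u<1/2$, the event $\mathcal G_x\cap\{Y_x\le u\}$ is therefore contained in

$$E_u=\Big\{\min_{n\le n_0}F_x(b_x(n))\le u,\quad F_x(b_x(n_0))\ge\tfrac12\Big\}.$$

We compare three laws of the stream up to total $n_0$: the law $\mathbb Q$ given by the minimizers in (8), the predictive law $\mathbb P_0$ given by $q=\bar b$, and $\mathbb P^c$.

Under $\mathbb Q$, the process $F_x(b_x(n))$, $n\le n_0$, is a martingale. Optional stopping gives $\mathbb Q(E_u)\le2u$.

Fix $k\ge1$. Since $\sum_j\bar b_j(w_j-1)=0$, Taylor's formula and Lemma 1.1 give $\sum_j\bar b_jw_j^{-k}\le1+C/|b|$. Hence $\mathbb E_0(d\mathbb P_0/d\mathbb Q)^k\le n_0^C$. Hölder's inequality yields

$$\mathbb P_0(E_u)\le n_0^C(2u)^{k/(k+1)}.$$

Finally, $d\mathbb P^c/d\mathbb P_0\le Cn_0^{|\mathcal S(x)|}$. Indeed, under the uniform prior, $\mathbb P_0$ makes the at most $n_0^{|\mathcal S(x)|}$ final count vectors equally likely, and both laws are uniform over orderings given the counts. Any other integer prior amounts to conditioning on a fixed prefix, which costs a constant factor.

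Thus $\mathbb P^c(E_u)\le C\ell^Cu^{k/(k+1)}$. Choose $k$ with $k/(k+1)>\lambda$ and integrate this tail bound. ∎

**Proof of Theorem 2.** Call episode $t$ *closed* if $\pi_t$ is $K_t$-closed, and *open* otherwise. By Assumption 1.2, an open episode visits a pair in $\mathcal U\setminus K_t$ with probability at least $c$. At most $|\mathcal U|N$ such visits can occur. By Azuma's inequality, there are at most $CN$ open episodes, with probability at least $1-1/T$.

Let $Y=\prod_xY_x$, so that $F(\psi^t)\ge Y$ for all $t$. By Lemma 7, $Y>0$ almost surely on $\mathcal G$. Set $m=\lceil C\ell/Y\rceil$ with $C$ large.

In a maximal run of closed episodes, the set $K=K_t$ and the live counts are constant. Hence, with one fixed $\psi$ for the run,

$$D^K_t=U^K_{T-t+1}(\psi)-U^K_{T-t}(\psi)-V^{\pi_t}.$$

Lemma 6 now gives two cases.

- If $v_K=V^*$, then $V^*-V^{\pi_t}\le\min\{D^K_t,H\}$ in each episode of the run.
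- If $v_K<V^*$, every block of $m$ consecutive episodes has $\sum D^K_t\ge m\Delta Y/4-C\ell\ge H$. Since the gaps are nonnegative, the block also has $\sum\min\{D_t^K,H\}\ge H$.

In both cases, the regret of the run is at most $m\big(H+\sum_{\text{run}}\min\{D^K_t,H\}\big)$.

The number of runs exceeds the number of open episodes by at most one. By Lemma 5, on a subset of $\mathcal G$ of probability at least $1-C/T$,

$$\operatorname{Regret}(T)\le\frac{C\ell}{Y}\Big(N+\ell^2(\varepsilon+L\ell d_1)\Big)\le\frac{C\,(T^{2/3}+\varepsilon)\,\ell^{2H+5}}{Y}.$$

The streams are independent, so Lemma 7 gives $\mathbb E[Y^{-\lambda}\mathbf 1_{\mathcal G}]\le C\ell^C$. Regret never exceeds $HT$, and the moment bound follows.

The high-probability bound is Markov's inequality. For the expectation, use $\operatorname{Regret}\le(HT)^{1-\lambda}\operatorname{Regret}^\lambda$ with $\lambda$ arbitrarily close to one. ∎

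### A.4 Proofs of Theorems 3 and 4

For a coin with counts $b=(u,v)$, identify $q$ and $\bar b$ with their heads probabilities. Let $\mu^\pm_0(b)=\bar b$ and

$$\mu^-_{k+1}(u,v)=\min_{q\in\mathcal Q(u,v)}\big[q\,\mu^-_k(u+1,v)+(1-q)\,\mu^-_k(u,v+1)\big].\tag{9}$$

Define $\mu_k^+$ in the same way with a maximum. Since $\bar b\in\mathcal Q(b)$, the sequence $\mu_k^-$ decreases and $\mu_k^+$ increases. Their limits satisfy the same recursions, and $0\le\mu^-\le\bar b\le\mu^+\le1$. Under any adversary, $\mu^-$ is a submartingale and $\mu^+$ is a supermartingale. Lemma 2 gives

$$|\mu^\pm(b)-\bar b|\le C/\sqrt{|b|}.\tag{10}$$

Call $(u,v)$ *pivotal* if $\mu^-(u,v+1)<\beta<\mu^-(u+1,v)$.

**Lemma 8.** Let $\alpha>0$.

1. For each $\eta>0$, we have $\mu^+(b)-\mu^-(b)\ge c/\sqrt{|b|}$ whenever $\bar b\in[\eta,1-\eta]$.
2. $\mu^-(u,v+1)<\mu^-(u,v)<\mu^-(u+1,v)$.
3. From any counts, some finite sequence of outcomes leads to pivotal counts.

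**Proof.** For part 1, use $\xi=1+\alpha(\mathbf 1\{p<\bar b\}-\mathbb P(p<\bar b))$ at every toss. This gives $\bar b-q=\frac\alpha2\mathbb E|p-\bar b|>0$.

At total $m$, the Beta distribution has variance $\bar b(1-\bar b)/(m+1)$ and fourth central moment at most $C/m^2$. By Hölder's inequality, $\bar b-q\ge c/\sqrt m$ when $\bar b\in[\eta/2,1-\eta/2]$. Indexing the process by its total,

$$\bar b-\mu^-(b)\ge\sum_{m\ge|b|}\frac{\mathbb E[\bar b_m-q_m]}{m+1}.$$

For large $|b|$, Lemma 2 keeps the mean in that interval with probability at least $1/2$, so the sum is at least $c/\sqrt{|b|}$. For the finitely many remaining $b$, the first term suffices.

For part 2, induction in (9) gives

$$\mu^-_{k+1}(u,v+1)\le\mu^-_k(u+1,v+1)\le\mu^-_{k+1}(u+1,v).$$

Hence $\mu^-(u,v+1)\le\mu^-(u+1,v+1)\le\mu^-(u+1,v)$. All weights in (9) lie in $(0,1)$. If the two children of $(u,v)$ had equal values, so would the children of each child. Then $\mu^-$ would be constant on all descendants, contradicting (10). So the children differ, and $\mu^-(u,v)$ lies strictly between them.

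For part 3, if $\mu^-(b)\ge\beta$, append tails until one more would bring $\mu^-$ below $\beta$. Otherwise, append heads until one more would bring it above $\beta$. The procedure stops by (10), and the resulting counts are pivotal by part 2. ∎

Let $\psi=(b,b')$ be the counts of coins 1 and 2. Put

$$z=\mu^-(b')-\beta,\qquad W(\psi)=\beta+\min\{\mu^-(b)z,\ \mu^+(b)z\}\in[0,1].$$

Define an adversary $\mathbb Q_W$ as follows. At coin 2, it uses the minimizer for $\mu^-$. At coin 1, it uses the minimizer for $\mu^-$ if $z>0$, the maximizer for $\mu^+$ if $z<0$, and the posterior mean if $z=0$.

**Lemma 9.**

1. Under $\mathbb Q_W$, the process $W$ is a supermartingale. A toss of coin 2 at fixed pivotal counts lowers its conditional mean by $c\,(\mu^+(b)-\mu^-(b))$.
2. Against $\mathbb Q_W$, any policy earns at most $\sum_t\mathbb EW(\psi^t)+C\sqrt\tau$ in expectation over $\tau$ episodes.
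3. The policy that quits for $N\ge1$ episodes and then always goes has risk value at least $\tau W(\psi)-N-C\tau/\sqrt N-C\sqrt\tau$.

Consequently,

$$\tau W(\psi)-C\tau^{2/3}\le U_\tau(\psi)\le\tau W(\psi)+C\sqrt\tau.\tag{11}$$

**Proof.** A toss of coin 1 preserves the mean of $W$. A toss of coin 2 replaces $z$ by some $z'$ with $\mathbb Ez'=z$. It therefore lowers the mean of $W$ by

$$\tfrac12\big(\mu^+(b)-\mu^-(b)\big)\big(\mathbb E|z'|-|z|\big)\ge0.$$

At pivotal counts, $z'$ takes both signs, so the last factor is positive. This proves part 1.

Let $q_1,q_2$ be an adversary's choices in an episode. The plan "go" earns in expectation

$$\beta+q_1z+q_1\big(q_2-\mu^-(b')\big),\tag{12}$$

and "quit" earns $\beta-q_1\beta\le\beta+q_1z$. The last term of (12) is at most $Cq_1/\sqrt{|b'|}$ in absolute value. Since $q_1$ is the probability that coin 2 is tossed, these terms total at most $C\sqrt\tau$ in expectation. Also $|\beta+q_1z-W|\le C/\sqrt{|b|}$, by (10) and Lemma 1.1. This proves part 2.

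For part 3, fix any adversary, and let $y$ be the posterior mean of coin 1 after $N\le\tau$ episodes. The case $N>\tau$ is trivial. While $z$ is fixed, $W$ is a submartingale and is at most $\beta+\bar bz$. Therefore $\beta+z\,\mathbb Ey\ge W(\psi)$.

Afterward, $z_t$ is a submartingale and $y\ge0$, so $\mathbb E[yz_t]\ge z\,\mathbb Ey$. Lemmas 1 and 2 give $\mathbb E|q_1-y|\le C/\sqrt N$. Summing (12) over the last $\tau-N$ episodes proves part 3.

Parts 1 and 2 give the upper bound in (11). Part 3 with $N=\lceil\tau^{2/3}\rceil$ gives the lower bound. ∎

**Proof of Theorem 3.** By Lemma 8.3, some sequence of $k$ outcomes leads coin 2 to pivotal counts. The posterior mean of coin 1 always lies in $(0,1)$ and converges to $\theta_1$. For small $\eta$, it therefore stays in $[\eta,1-\eta]$ forever with probability at least $1/2$.

Let $E$ be the event that this happens and that the stream of coin 2 begins with the chosen sequence. Its probability is positive and does not depend on $T$.

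On $E$, suppose the agent must choose in episode $t\le T/2$, with coin 2 at those pivotal counts. Let $\psi$ be the current counts and $\tau=T-t$. By (11), quitting has value at least $\tau W(\psi)-CT^{2/3}$. By (11) and Lemmas 8.1 and 9.1, going has value at most

$$1+\tau W(\psi)-cT/\sqrt t+C\sqrt T.$$

Quitting is thus strictly better for $t\le c_1T^{2/3}$, where $c_1$ is a small constant.

So, on $E$, the agent goes at most $k$ times in the first $c_1T^{2/3}$ episodes. Coin 1 shows heads at least $\eta c_1T^{2/3}-C$ times in these episodes, and all but $k$ of those heads are followed by a quit. ∎

**Proof of Theorem 4.** Take $\beta=\mu^-(1,1)$. By Lemma 8.2, $\beta\in(0,1)$ and $(1,1)$ is pivotal. Until coin 2 is first tossed, $z=0$ and $W=\beta$. Part 2 follows from Lemma 9.3 and (11).

For part 1, let $\nu$ be the episode of the first toss of coin 2. Up to that toss, $\mathbb Q_W$ generates the same law as the Bayesian model. In that model, $\theta_2$ is independent of this history and has mean $1/2$. Hence the expected number of quits before $\nu$ is at most $2N$.

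Choose $\eta$ so that, under the predictive law, the posterior mean of coin 1 stays in $[\eta,1-\eta]$ with probability at least $3/4$. Put $k=\lceil(8N+1)/\eta\rceil$. If the mean stays in this interval and $\nu>k$, at least $8N$ quits precede $\nu$. By Markov's inequality, this has probability at most $1/4$.

So, with probability at least $1/2$, we have $\nu\le k$ and the mean at that toss lies in $[\eta,1-\eta]$. Lemmas 8.1 and 9.1 give $\mathbb E^{\mathbb Q_W}W(\psi^t)\le\beta-c/\sqrt k$ for all $t>k$.

If $k\le T/2$, Lemma 9.2 gives $J\le T\beta-cT/\sqrt N+C\sqrt T$, and (11) completes the proof. If $k>T/2$, then $T/\sqrt N\le C\sqrt T$, and the claim follows from $J\le U_T(\psi^1)$. ∎

### A.5 Proof of Proposition 5

Take the two-coin model with $\beta=\mu^-(1,1)$, and place the toss of coin 2 at a separate state following "go". Add a new initial state with two actions.

- **Front** pays $1$. A known fair coin then sends the agent either to the start of the two-coin model or, through dummy states, directly to the toss of coin 2.
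- **Side** pays $0$ and tosses an unknown coin 3. Heads leads to the start of the two-coin model, and tails leads to no further reward.

All priors are uniform. Suppose the first $t-1$ episodes used Side and gave tails, where $t\le c_1T$. Let $\tau=T-t+1\ge T/2$. We show that Front is strictly suboptimal if $c_1$ is small and $T$ is large.

Put $W'=1+\frac12(W+\mu^-(b'))$, which currently equals $1+\beta$. It is a supermartingale under $\mathbb Q_W$, with any choice at coin 3. A Side episode earns at most $1\le W'$. By (12), a Front episode earns at most $W'$ in expectation, up to errors that total $C\sqrt T$. Hence $U_m\le mW'+C\sqrt T$ at all counts and for all $m\le T$.

If the agent takes Front now, then with probability $1/2$ it tosses coin 2 while both coins have counts $(1,1)$. By Lemmas 8.1 and 9.1, the value of Front is at most

$$\tau(1+\beta-c_0)+C\sqrt T$$

for a constant $c_0>0$.

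Now consider taking Side and quitting until coin 1 has been tossed $N$ times, and then always taking Front and going. Under any adversary, coin 3 shows heads at total $n$ with conditional probability at least $1/(2\kappa n)$. Over $\lfloor\zeta T\rfloor$ tosses, these lower bounds sum to at least $\frac1{2\kappa}\ln\frac{\zeta}{2c_1}$. Given $\zeta$ and $N$, a small enough $c_1$ therefore ensures $N$ heads within that time, with probability at least $1-\zeta$.

At that point $z=0$, and afterward $z$ is a submartingale. The calculation in Lemma 9.3 shows that the remaining episodes earn at least $1+\beta$ each, up to a total expected error of $CT/\sqrt N+C\sqrt T$. This policy thus has risk value at least

$$\tau(1+\beta)-C(\zeta+N^{-1/2})T-C\sqrt T.$$

Choose $\zeta$ and $N$ so that $C(\zeta+N^{-1/2})<c_0/4$, and then choose $c_1$. Front is then strictly suboptimal.

If coin 3 has true heads probability $0$, every optimal policy takes Side in the first $\lfloor c_1T\rfloor$ episodes and loses at least $1$ in each. If the probability is $1/T$, the same actions occur with probability at least $1-c_1$, and each loses at least $1-1/T$. ∎
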